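# Privacy Games over Time: Rational Agents Compose Logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sheffet and Vadhan asked whether a classical utility maximizer, who pays an adversary for what he learns about her, behaves in a differentially private way, and with what privacy parameter. They studied games in which the agent sends one bit. Real secrets are kept through many interactions, and the composition theorems of differential privacy charge for every one of them.

We prove an optimal composition theorem for rational agents. An agent acts publicly for $T$ rounds in an arbitrary adaptive environment. After each round she pays an adversary the logarithmic score of his belief about her type. Suppose that the per-round rewards of two types differ by at most $\eta$, and that $\alpha\eta\le1/4$. Then in *every* Bayesian Nash equilibrium, the order-$\alpha$ Rényi divergence between their entire transcripts is at most
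$$(1+O(\alpha\eta))\cdot\frac{\alpha\eta^2}{2}\cdot\Big(1+\frac13+\frac15+\dots+\frac1{2T-1}\Big).$$
For every $T$, a dynamic coupon game attains this bound up to the factor $1+O(\alpha\eta)$. So $T$ rounds cost as much as about $\frac12\ln T$ runs of Randomized Response. The upper bound holds for every smooth scoring rule that gives the corresponding guarantee in one round, and we characterize these rules. We also find the exact worst case for pure differential privacy in deterministic environments, and show that logarithmic growth persists when valuations are private.

## 1 Introduction

People with something to hide keep shopping, reading and answering questions, and each such action is evidence about the same secret. Differential privacy (DP) [DMNS06] accounts for this evidence through composition. If each of $T$ actions is $\eta$-differentially private, then the whole sequence has Rényi divergence of order $\eta^2T$, and its $\epsilon$ grows at least like $\eta\sqrt T$ [DRV10, BS16]. For arbitrary mechanisms this is unavoidable [KOV15]. A guarantee that is meaningful for a day therefore says almost nothing about a decade.

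A selfish agent is not an arbitrary mechanism. Chen, Sheffet and Vadhan [CSV14] proposed to derive her behavior from explicit payments, instead of writing a privacy term into her utility as in [GR11, NOS12]. In their coupon game, agent $B$ picks one of two coupons, and her secret type determines which one she prefers. Agent $A$ sees the choice and is paid for predicting the type. When the payment is a proper scoring rule, $B$ randomizes for a range of coupon values. For instance, with a uniform prior, the logarithmic rule and a coupon worth $\eta$, she plays Randomized Response with parameter $\eta$.

Now let the game continue. A company can offer $B$ a new coupon every day, adapt its offers to her past choices, and promise her years of future rewards in return for one revealing choice today. It can even make these promises in the form of lotteries, and so offer the same future many times over. We ask:

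> *How much privacy does a rational agent lose over her whole lifetime, in the worst environment and the worst equilibrium?*

**Our model.** Agent $B$ has a type in a finite set, which may be a set of databases. In each round she sends a public signal, the environment responds publicly, and she collects a reward. Menus, responses and rewards may depend on the whole history. Then $A$ reports a belief about her type and she pays him according to a scoring rule. Exposure is thus a recurring cost, like an insurance premium.

We make one assumption about the rewards: in any round, the two types that we compare value the same outcome within $\eta$ of each other. We call $\eta$ the *stake*. The part of the reward that is common to both types is unrestricted, so the environment may have an unlimited budget for buying information.

Round $t$ has weight $w_t>0$. We let $L_t=(w_t+\dots+w_T)/w_t$ be $B$'s *remaining horizon*, and define
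$$K_n=1+\sum_{t<n}\frac1{2L_t-1},\qquad N_n=1+\sum_{t<n}\frac1{L_t}.\tag{1}$$
These quantities replace the number of rounds. With equal weights,
$$K_T=1+\tfrac13+\dots+\tfrac1{2T-1}=\tfrac12\ln T+O(1),\qquad N_T=1+\tfrac12+\dots+\tfrac1T.$$
With a discount factor $\beta$ we have $1/L_t\le 1-\beta+1/(T-t+1)$, so $K_n\le N_n\le2+(1-\beta)n$ for $n\le T/2$. In that case the first $1/(1-\beta)$ rounds together count as a constant number of rounds.

**Our results and paper organization.** Section 2 contains preliminaries and defines *steep* scoring rules, of which the logarithmic rule is the main example. We then study three versions of the game.

1. Section 3 proves our main theorem. Under a steep rule, in every equilibrium, the first $n$ rounds are as private as $K_n$ runs of Randomized Response with parameter $\eta$, up to a factor $1+O(\alpha\eta)$ in Rényi divergence. The bound does not depend on the prior, the number of types or the environment. Its leading constant is optimal for every horizon and all weights. In deterministic environments the transcript also satisfies pure DP with $\epsilon=2\eta N_n$, and this constant is optimal too.
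2. Section 4 shows that steepness is exactly what is needed for $B$ to be differentially private in *one* round, with $\epsilon$ at most twice the stake of each pair of types. Thus any smooth payment that gives this one-round guarantee also gives logarithmic composition.
3. Section 5 lets $B$ have fresh private valuations in each round, under the logarithmic rule. The worst-case Rényi divergence becomes $\Theta(\alpha\eta N_T)$ for orders $\alpha$ up to about $1/\sqrt\eta$. The dependence on the stake changes, but the growth remains logarithmic. A bound of $2\eta N_n$ on the KL divergence holds even when $B$'s actions are observed with noise.

One might guess that a patient agent simply reveals about $\eta/L_t$ in round $t$, because she enjoys a coupon once and pays for it $L_t$ times. This is false, since future rewards can depend on today's signal. In our extremal game, no round is $(\eta/2)$-differentially private, so adding up the privacy parameters of the rounds gives a bound linear in $T$. The proof instead follows the difference between the payoffs promised to the two types. Equilibrium keeps $A$'s belief close to this difference, and in expectation the difference moves by only $O(\eta/L_t)$ per round.

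Section 6 discusses the limits of the model and open questions.

### 1.1 Related Work

The closest work is [CSV14], whose scoring-rule game is the case of one round, two types and two signals. Other equilibrium models of privacy include the perception games of Gradwohl and Smorodinsky [GS17, GS21] and the advertising model of Cummings et al. [CLPR16]. Ananthakrishnan et al. [ADW+24] obtain endogenous randomization in a pricing game. In their repeated version, each buyer takes part in a single round. Ichihashi [Ich22] studies long-lived consumers facing a platform and finds, in his model, that they lose their privacy in the long run. Bon et al. [BBRR26] derive privacy definitions, including DP, from a game with scoring rules, and their parameters add under composition. To our knowledge, no earlier work proves a composition theorem for equilibrium behavior that improves on worst-case composition.

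Under the logarithmic rule, $B$'s expected payment is a mutual information plus a constant. It is well known that trading utility against mutual information gives a logit rule, that is, an exponential mechanism [MT07]; see [Mir12, MM15]. The one-round guarantee for the logarithmic rule follows from that fact and is not new. Steiner, Stewart and Matějka [SSM17] show that dynamic rational inattention leads to a dynamic logit rule. This describes each choice in terms of continuation values, whereas we bound the likelihood ratio accumulated by all the choices. For three or more types, our characterization in Section 4 is close in spirit to the characterization of Shannon entropy by invariance under compression [CDL22].

Specially designed mechanisms can avoid linear composition, for example by memoizing answers [EPK14] or by aggregating over a tree [DNPR10]. In our games nobody designs the mechanism.

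Our proof builds on an idea of Hart [Har85] and Aumann and Hart [AH86]: in an equilibrium of a game with one informed player, the posterior and the vector of promised payoffs move in alternation, as a *bimartingale*. Controlling such a process with a function that is convex in each variable separately goes back to Burkholder [Bur81] and to [AH86]. Our lower bounds use the splitting lemma of Aumann and Maschler [AM95].

## 2 Preliminaries

### 2.1 Equilibrium Concept

All our games have the following form. The type $\tau$ of $B$ is drawn from a full-support prior $\mu_0$ on a finite set $\Theta$. Round $t\in\{1,\dots,T\}$ extends the public history $h_{t-1}$ to $h_t$ and gives $B$ a reward $u_t(\tau)$, which also depends on the play. Then $A$, who sees only $h_t$, files a report $q_t\in\Delta(\Theta)$. The utilities of $B$ and $A$ are, respectively,
$$\sum_tw_t\big(u_t(\tau)-f_\tau(q_t)\big)\qquad\text{and}\qquad\sum_tw_tf_\tau(q_t).$$
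Reports stay sealed until the game ends, so they do not affect the play. Agent $B$ and chance have finitely many moves. The type affects neither the available moves nor the laws of the chance moves, so every type can imitate every other. We write $W_t=w_t+\dots+w_T=w_tL_t$ and $W_{T+1}=0$.

Throughout, $f$ is a *smooth strictly proper* scoring rule. That is, each $f_\tau:\Delta(\Theta)\to[-\infty,\infty)$ is continuous, is finite and $C^1$ on the interior of the simplex, and $\sum_\tau\mu(\tau)f_\tau(q)$ is uniquely maximized at $q=\mu$. We use the convention $0\cdot\infty=0$. It follows that $f$ is bounded above and that $f_\tau(\mu)$ is finite when $\mu(\tau)>0$.

**Definition 2.1.** A strategy profile is a *Bayesian Nash equilibrium* (BNE) if neither $A$ nor any type of $B$ can gain in expectation by deviating. A history is *on path* if it has positive probability under the profile.

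By strict properness, in a BNE $A$ reports the posterior $\mu_t=\Pr[\,\cdot\mid h_t]$ at every on-path history. Our upper bounds use no other reports, so they also apply to every refinement of BNE.

A BNE exists by the usual trembling argument. Require each type to give each of her pure strategies probability at least $\gamma>0$. Posteriors are then interior and continuous in $B$'s strategy, so Kakutani's theorem gives a strategy that is a constrained best response to its own posteriors. By continuity of $f$, a limit point of these strategies and reports as $\gamma\to0$ is a BNE.

### 2.2 Differential Privacy

Fix two types $\theta,\theta'$, and write $d_t=u_t(\theta)-u_t(\theta')$. The pair has *stake at most* $\eta$ if $|d_t|\le\eta$ in every round of every play. Given a BNE, let $P_n$ and $Q_n$ be the laws of $h_n$ under $\theta$ and $\theta'$. If the types are databases and $\theta,\theta'$ range over neighbors, then $\eta$ is the usual sensitivity of the reward.

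**Definition 2.2** ([DMNS06, Miro17]). The transcript $h_n$ is *$(\epsilon,\delta)$-DP* for the pair if $P_n(E)\le e^\epsilon Q_n(E)+\delta$ for every event $E$, and likewise with $P_n$ and $Q_n$ exchanged. It is *$\epsilon$-DP* if this holds with $\delta=0$. The *Rényi divergence* of order $\alpha>1$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_P\big[(P/Q)^{\alpha-1}\big].$$

A bound $D_\alpha\le r$ in both directions implies $\big(r+\frac{\ln(1/\delta)}{\alpha-1},\delta\big)$-DP [Miro17].

*Randomized Response* with parameter $\gamma$, written $\mathrm{RR}(\gamma)$, reports a bit correctly with probability $e^\gamma/(1+e^\gamma)$. Its Rényi divergence is
$$\frac1{\alpha-1}\ln\frac{\cosh((\alpha-\frac12)\gamma)}{\cosh(\gamma/2)}\ \in\ \Big[\frac{\tanh(\alpha\gamma)}{\alpha\gamma}\cdot\frac{\alpha\gamma^2}2,\ \frac{\alpha\gamma^2}2\Big].\tag{2}$$
The inclusion holds because the left side is $\gamma$ times the average of $\tanh$ over $[\gamma/2,(\alpha-\frac12)\gamma]$.

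### 2.3 Steep Scoring Rules

**Definition 2.3.** The rule $f$ is *steep* if for every pair $\theta\ne\theta'$ there is a $C^1$ function $\zeta:\mathbb R\to\mathbb R$ with $\zeta'\ge1$ such that
$$f_\theta(q)-f_{\theta'}(q)=\zeta\Big(\ln\frac{q(\theta)}{q(\theta')}\Big)\quad\text{for all interior }q.$$

The logarithmic rule $f_\tau(q)=\ln q(\tau)$ is steep, with $\zeta(x)=x$. For two types, the rule generated by a convex function $g$ is steep exactly when $p(1-p)g''(p)\ge1$ on $(0,1)$. The constant $1$ only fixes the unit of money: if $\zeta'\ge v>0$, our bounds hold with $\eta/v$ in place of $\eta$.

**Lemma 2.4.** *In a BNE under a steep rule, every type reaches every on-path history with positive probability.*

*Proof.* Suppose $q(\theta')=0$, and pick $\theta$ with $q(\theta)>0$. As we approach $q$ from the interior, $f_\theta-f_{\theta'}\to\infty$. Since $f_\theta$ is bounded above, $f_{\theta'}(q)=-\infty$.

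Now suppose that some type reaches a history that $\theta'$ does not. There $A$ gives $\theta'$ probability zero, so $\theta'$ gets infinite expected utility by imitating that type. Her equilibrium utility is finite, a contradiction. ∎

Under a steep rule we may therefore define the log-odds on path, and by Bayes' rule
$$x_t:=\ln\frac{\mu_t(\theta)}{\mu_t(\theta')}=x_0+\ln\frac{P_t(h_t)}{Q_t(h_t)}.\tag{3}$$

## 3 The Dynamic Coupon Game with Observed Signals

### 3.1 The Game and Its Analysis

**A benchmark game.** Suppose that $B$ is myopic, in the sense that $w_{t+1}/w_t\to0$. Then $L_t\to1$ and $K_T\to T$. In this limit our theorem gives the usual composition bound for $T$ runs of Randomized Response. All of the improvement comes from $B$'s concern for her future.

**The full game.** The stages are as follows, with stages 1–3 repeated for $t=1,\dots,T$.

0. The type $\tau$ of $B$ is drawn from $\mu_0$.
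1. $B$ sends a signal $s_t$ from a menu that depends on $h_{t-1}$.
2. The environment draws $z_t$ from a law that depends on $(h_{t-1},s_t)$. The history becomes $h_t=(h_{t-1},s_t,z_t)$, and $B$ receives $u_t(\tau,h_t)$.
3. $A$ reports $q_t$ and is paid $f_\tau(q_t)$ by $B$.

The environment is *deterministic* if $z_t$ is a function of $(h_{t-1},s_t)$.

The environment can include other strategic players who move publicly and whose private types are jointly independent of $\tau$. Fix their equilibrium strategies. The law of their types given the public history then depends on neither $B$'s type nor her strategy. Averaging over their types gives an environment of the above form and does not increase the stake. So our upper bounds apply to each player of a multi-player game with independent types and observed actions, provided she pays her own adversary.

**Theorem 3.1** (Composition in equilibrium). *Let $\alpha>1$ and $0<\alpha\eta<1/3$.*

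*(a) Let $f$ be steep and let $\theta,\theta'$ have stake at most $\eta$. In every BNE, for every $n\le T$,*
$$D_\alpha(P_n\|Q_n)\le\frac1{1-3\alpha\eta}\cdot\frac{\alpha\eta^2}2\,K_n.$$

*(b) For every $T$ and all weights, there is a deterministic game with two types, two signals per round, logarithmic payments and stake $\eta$, which does not depend on $\alpha$, in which every BNE satisfies*
$$D_\alpha(P_T\|Q_T)\ge\frac1{1+4\alpha\eta}\cdot\frac{\alpha\eta^2}2\,K_T.$$

Part (a) is a truncated concentrated DP guarantee in the sense of [BDRS18]. It gives the advanced composition bound with $K_n$ in place of $n$, plus one additive term.

**Corollary 3.2.** *Let $f$ be steep, let the stake be at most $\eta\le1/12$, and let $\delta\in(0,1)$. In every BNE, $h_n$ is $(\epsilon,\delta)$-DP with*
$$\epsilon=\eta^2K_n+2\eta\sqrt{K_n\ln(1/\delta)}+12\,\eta\ln(1/\delta).$$

*Proof.* Take $\alpha-1=\eta^{-1}\min\{\sqrt{\ln(1/\delta)/K_n},\,1/12\}$. Then $\alpha\eta\le1/6$, so $D_\alpha\le\alpha\eta^2K_n$ in both directions. Apply the conversion from Section 2.2. ∎

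**Theorem 3.3** (Pure privacy). *Let $f$ be steep, let the stake be at most $\eta$, and let the environment be deterministic. In every BNE, $h_n$ is $2\eta N_n$-DP. For every $T$, all weights and every $\eta>0$, the bound $2\eta N_T$ cannot be lowered, even for two types and logarithmic payments.*

The rest of this section proves these theorems.

### 3.2 Proof of Theorems 3.1 and 3.3: The Upper Bounds

Fix a BNE. For an on-path history $h_t$, let
$$U_\tau(h_t)=\mathbb E\Big[\sum_{r>t}w_r\big(u_r(\tau)-f_\tau(\mu_r)\big)\ \Big|\ \tau,h_t\Big]$$
be the continuation utility of type $\tau$. Let $R_\tau=w_t(u_t(\tau)-f_\tau(\mu_t))+U_\tau(h_t)$ be the same quantity with round $t$ included. Define the *promised gaps*
$$m_t=\frac{U_{\theta'}(h_t)-U_\theta(h_t)}{W_{t+1}}\quad(t<T),\qquad M_t=\frac{R_{\theta'}-R_\theta}{W_t}\quad(t\ge1),$$
and set $m_T=\zeta(x_T)$. By Definition 2.3,
$$L_tM_t=\zeta(x_t)-d_t+(L_t-1)\,m_t.\tag{4}$$

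**Lemma 3.4.** *On path,*
$$\mathbb E[M_t\mid h_{t-1},s_t]=m_{t-1},\tag{5}$$
*where the expectation is over $z_t$. Moreover, each of $m_{t-1}$, $M_t$ and $m_t$ is within $\eta$ of $\zeta(x_t)$, and $m_0$ is within $\eta$ of $\zeta(x_0)$.*

*Proof.* By Lemma 2.4, both types reach $h_{t-1}$ and send each on-path signal with positive probability. Each type is therefore indifferent among these signals, so $\mathbb E[R_\tau\mid h_{t-1},s_t]=U_\tau(h_{t-1})$. The law of $z_t$ is the same for both types, and subtracting gives (5).

We prove $|m_t-\zeta(x_t)|\le\eta$ by backward induction. It is trivial for $t=T$. If it holds for $t$, then (4) gives $|M_t-\zeta(x_t)|\le\eta$. The belief $x_t$ does not depend on $z_t$, so (5) gives $|m_{t-1}-\zeta(x_t)|\le\eta$ for every on-path signal. Some on-path signal has $x_t\ge x_{t-1}$, and some on-path signal has $x_t\le x_{t-1}$. Since $\zeta$ is increasing, $|m_{t-1}-\zeta(x_{t-1})|\le\eta$. ∎

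*Proof of the upper bound in Theorem 3.3.* In a deterministic environment, (5) says that $M_t=m_{t-1}$. By (4) and the lemma,
$$|m_t-m_{t-1}|=\frac{|m_t-\zeta(x_t)+d_t|}{L_t}\le\frac{2\eta}{L_t}.$$
Since $\zeta'\ge1$,
$$|x_n-x_0|\le|\zeta(x_n)-m_{n-1}|+|m_{n-1}-m_0|+|m_0-\zeta(x_0)|\le2\eta N_n.$$
Now apply (3). ∎

In a random environment $m_t$ can jump by $\Theta(\eta)$ in every round, so this argument fails. We use a potential function instead.

*Proof of Theorem 3.1(a).* The function $\zeta$ is an increasing bijection of $\mathbb R$. Define
$$F(x,m)=\int_{\zeta^{-1}(m)}^x(\zeta(y)-m)\,dy.$$
Then $\partial_xF=\zeta(x)-m$ and $\partial_mF=\zeta^{-1}(m)-x$. Thus $F$ is convex in $m$ and vanishes at $m=\zeta(x)$. Because $\zeta^{-1}$ is increasing and $1$-Lipschitz,
$$\partial_mF\text{ lies between }0\text{ and }m-\zeta(x),\qquad 0\le F(x,m)\le\tfrac12(m-\zeta(x))^2.\tag{6}$$
Put
$$\lambda=\alpha-1,\qquad\kappa=\frac{\alpha\lambda}{1-2\alpha\eta},\qquad c=\frac{\kappa\eta^2/2}{1-\kappa\eta^2/2},\qquad\Phi(x,m)=e^{\lambda x}\big(1-\kappa F(x,m)\big).$$
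Note that $\kappa\eta^2/2<1/6$. All expectations below are under type $\theta$. We split a round into three moves:
$$(x_{t-1},m_{t-1})\ \to\ (x_t,m_{t-1})\ \to\ (x_t,M_t)\ \to\ (x_t,m_t).$$

*The signal.* Fix $h_{t-1}$, and let $m=m_{t-1}$ and $\varphi(x)=\Phi(x,m)$. By Lemma 3.4, $x_{t-1}$ and all possible values of $x_t$ lie in the interval $I=\{x:|m-\zeta(x)|\le\eta\}$. By (3) and Lemma 2.4,
$$\mathbb E[e^{-x_t}\mid h_{t-1}]=e^{-x_{t-1}}.$$
The second derivative of $\varphi$ with respect to the variable $e^{-x}$ is $e^{2x}(\varphi''+\varphi')$, and
$$\varphi''+\varphi'=e^{\lambda x}\Big[\alpha\lambda(1-\kappa F)+(2\alpha-1)\kappa\,(m-\zeta(x))-\kappa\zeta'(x)\Big].\tag{7}$$
On $I$ the bracket is at most $\alpha\lambda+2\alpha\kappa\eta-\kappa=0$. So $\varphi$ is concave in $e^{-x}$ there, and Jensen's inequality gives
$$\mathbb E\,\Phi(x_t,m_{t-1})\le\mathbb E\,\Phi(x_{t-1},m_{t-1}).\tag{8}$$

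*The environment.* Given $(h_{t-1},s_t)$, the belief $x_t$ is fixed and $M_t$ has mean $m_{t-1}$. Since $\Phi$ is concave in $m$,
$$\mathbb E\,\Phi(x_t,M_t)\le\mathbb E\,\Phi(x_t,m_{t-1}).\tag{9}$$

*The passage of time.* Write $L=L_t$, $b=m_t-\zeta(x_t)$ and $g=M_t-\zeta(x_t)$. By (4), $g=((L-1)b-d_t)/L$. Let $b'$ be the point closest to $b$ on the segment between $0$ and $g$. In each of the cases $b'=0$, $b'=b$ and $b'=g$, we have $|g|\le((L-1)|b'|+\eta)/L$. The last case uses $|g|\le\eta$. By Cauchy–Schwarz,
$$g^2\le\Big(b'^2+\frac{\eta^2}{2L-1}\Big)\cdot\frac{(L-1)^2+(2L-1)}{L^2}=b'^2+\frac{\eta^2}{2L-1}.$$
By (6), replacing $b$ by $b'$ does not increase $F(x_t,\zeta(x_t)+b)$, and so
$$F(x_t,M_t)-F(x_t,m_t)\le\frac{g^2-b'^2}2\le\frac{\eta^2}{2(2L-1)}.$$
Since $1-\kappa F(x_t,M_t)\ge1-\kappa\eta^2/2$, we conclude that
$$\Phi(x_t,m_t)\le\Big(1+\frac c{2L_t-1}\Big)\Phi(x_t,M_t).\tag{10}$$

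*Combining the moves.* We have $\Phi(x_0,m_0)\le e^{\lambda x_0}$ and $e^{\lambda x_n}\le(1+c)\Phi(x_n,M_n)$. Chaining (8), (9) and (10) gives
$$\mathbb E\,e^{\lambda(x_n-x_0)}\le(1+c)\prod_{t<n}\Big(1+\frac c{2L_t-1}\Big)\le e^{cK_n}.$$
By (3), $D_\alpha(P_n\|Q_n)\le cK_n/\lambda$. Finally,
$$\frac c\lambda=\frac{\alpha\eta^2/2}{1-2\alpha\eta-\alpha\lambda\eta^2/2}\le\frac{\alpha\eta^2/2}{1-3\alpha\eta}.\qquad∎$$

### 3.3 Proof of Theorems 3.1 and 3.3: Matching Games

In this subsection and the next, the types are $\theta=0$ and $\theta'=1$, the prior is uniform, and the rule is logarithmic. We first show that any solution of (4) and (5) on a binary tree comes from a game.

**Lemma 3.5.** *Consider a rooted tree whose leaves all have depth $T$. Each node carries labels $x$ and $m$, and each non-root node also carries a label $d$. Suppose that:*

- *the root has $x=0$;*
- *each internal node has either one child with the same value of $x$, or two children whose values of $x$ lie strictly on opposite sides of its own;*
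- *along every path, $L_tm_{t-1}=x_t-d_t+(L_t-1)m_t$.*

*Then there is a deterministic game on this tree with $u_t(0)-u_t(1)=d_t$ that has a BNE. In every BNE, every node is on path and has posterior log-odds $x$.*

*Proof.* In each round $B$ chooses a child of the current node. Let $S(x)=\ln(1+e^x)$. A report with log-odds $x$ has $-f_1=S(x)$ and $-f_0=S(x)-x$. Set
$$u_t(1)=L_tS(m_{t-1})-(L_t-1)S(m_t)-S(x_t),\qquad u_t(0)=u_t(1)+d_t.$$
Let $q$ be the strategy of $A$ that reports the labels $x$. Against $q$, the utility of type $1$ telescopes to $W_1S(m_0)$ on every path. The utility of type $0$ differs from this by $\sum_tw_t(d_t-x_t)=-W_1m_0$. So every strategy of $B$ is a best response to $q$.

At a node with belief $\mu$ whose children have beliefs $\mu'$ and $\mu''$, there is a unique $\pi\in(0,1)$ with $\mu=\pi\mu'+(1-\pi)\mu''$. Let type $\tau$ choose the first child with probability $\pi\mu'(\tau)/\mu(\tau)$. The resulting strategy $\sigma$ has posteriors $q$, so $(\sigma,q)$ is a BNE.

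Let $(\sigma',q')$ be any BNE, and let $J$ denote $B$'s ex ante utility. A best response of $A$ minimizes $J$, so
$$J(\sigma',q')\le J(\sigma',q)=J(\sigma,q)\le J(\sigma,q')\le J(\sigma',q').$$
Hence $q$ is a best response to $\sigma'$, and it equals the posterior at each node reached by $\sigma'$. The weights $\pi$ are unique, so induction from the root shows that $\sigma'$ makes the same choices as $\sigma$. ∎

*Proof of Theorem 3.1(b).* Let the signals be $s_t\in\{+1,-1\}$, let $x_0=m_0=0$, and set
$$d_t=\eta s_t,\qquad m_t=m_{t-1}+\frac{\eta s_t}{2L_t-1},\qquad x_t=m_{t-1}+\frac{\eta s_tL_t}{2L_t-1}.$$
The identity in Lemma 3.5 holds by substitution. Also,
$$|x_t-m_t|=\frac{\eta(L_t-1)}{2L_t-1}<\frac\eta2<\frac{\eta L_t}{2L_t-1}=|x_t-m_{t-1}|\le\eta.$$
Thus $x_{t-1}$ is within $\eta/2$ of $m_{t-1}$, and the two values of $x_t$ lie strictly on opposite sides of it. The lemma applies.

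We use the same potential, now with $F(x,m)=(x-m)^2/2$ and $\kappa=\alpha\lambda/(1+3\alpha\eta)$. On $I$, the bracket in (7) is at least
$$\alpha\lambda-\kappa\big(\alpha^2\eta^2/2+2\alpha\eta+1\big)\ge0,$$
so (8) holds in the reverse direction. Moreover,
$$F(x_t,m_{t-1})-F(x_t,m_t)=\frac{\eta^2}{2(2L_t-1)}.$$
Since $\Phi(x,m)\le e^{\lambda x}$, it follows that
$$\Phi(x_t,m_t)\ge\Big(1+\frac{\kappa\eta^2/2}{2L_t-1}\Big)\Phi(x_t,m_{t-1}).$$
We have $\Phi(x_0,m_0)=1$ and $\Phi(x_T,m_T)=e^{\lambda x_T}$. Using $\ln(1+y)\ge y/(1+y)$,
$$D_\alpha(P_T\|Q_T)\ge\frac{K_T}\lambda\cdot\frac{\kappa\eta^2/2}{1+\kappa\eta^2/2}=\frac{K_T\,\alpha\eta^2/2}{1+3\alpha\eta+\alpha\lambda\eta^2/2}\ge\frac{K_T\,\alpha\eta^2/2}{1+4\alpha\eta}.\qquad∎$$

This extremal game is the coupon game of [CSV14], repeated, with prices that depend on the history. Each coupon is worth $\eta$ more to the matching type. The prices are small: $S$ is $1$-Lipschitz, so $|u_t(1)|\le2|x_t-m_t|+|d_t|\le2\eta$.

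*Proof of the lower bound in Theorem 3.3.* Fix $\gamma\in(0,\eta)$, and let $x_0=0$ and $m_0=\eta-\gamma$. Until she stops, $B$ has two options:

- *continue*, with $d_t=\eta$, $\ x_t=x_{t-1}+(2\eta-\gamma)/L_t$ and $m_t=x_t+\eta-\gamma$;
- *stop*, with $d_t=-\eta$, $\ x_t=x_{t-1}-\gamma$ and $m_t=x_t+\eta$.

After she stops, each node has a single child with the same labels. The hypotheses of Lemma 3.5 hold by substitution. The path on which she never stops has privacy loss $(2\eta-\gamma)N_T$. Let $\gamma\to0$. ∎

### 3.4 What Promises Can Buy

The next two games show directly where the logarithm comes from. They also show that randomness in the environment matters.

**Proposition 3.6.** *Let all weights equal $1$ and let $0<\eta\le1$.*

*(a) If $T=2^k-1$, some deterministic game with stake at most $\eta$ has a BNE whose transcript consists of $k$ independent runs of $\mathrm{RR}(\eta/2)$.*

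*(b) Some game with stake $\eta$ has a BNE with the following property. If $k\le T$, $\delta\le\eta4^{-k}/2$ and $h_T$ is $(\epsilon,\delta)$-DP, then $\epsilon\ge(k-1)\eta/2$.*

So a term of order $\eta\ln(1/\delta)$ is needed in Corollary 3.2, and in random environments the best pure guarantee can be linear in $T$.

*Proof.* In both games $B$ sends a signal $\pm1$ in certain *active* rounds and has no choice in the others. Let $\mu_t$ have log-odds equal to $\eta/2$ times the sum of the signals so far, and put $Y_t(\tau)=\ln(\mu_t(\tau)/\mu_{t-1}(\tau))$. In an active round, $|Y_t(0)-Y_t(1)|=\eta/2$. If $A$ reports $\mu_t$, then type $\tau$ pays a total of
$$W_1\ln\mu_0(\tau)+\sum_tW_tY_t(\tau).$$
Suppose that the signal in each active round $t$ entitles her to rewards with expected total $W_tY_t(\tau)$. Then she is indifferent among all strategies. Playing $\mathrm{RR}(\eta/2)$ in each active round generates the beliefs $\mu_t$, and so gives a BNE.

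(a) Split time into epochs of lengths $2^{k-1},\dots,2,1$, and make the first round of each epoch active. An epoch of length $l$ that starts at time $t$ has $W_t=2l-1$. Pay $W_tY_t(\tau)$ in $l$ equal installments.

(b) Round $1$ is active, and the environment tosses a fair coin after each active signal. On heads, the reward is $0$ and the next round is active. On tails in round $t$, no later round is active, and the reward is $2Y_t(\tau)$ in each of the rounds $t,\dots,T$.

Let $E$ be the event that the first $k$ rounds are active and have signal $+1$. Then $P_T(E)\ge2\cdot4^{-k}$ and $Q_T(E)=e^{-k\eta/2}P_T(E)$. Privacy requires
$$e^{\epsilon-k\eta/2}\ge1-\delta/P_T(E)\ge1-\eta/4\ge e^{-\eta/2}.\qquad∎$$

## 4 The Coupon Game with General Scoring Rules

Chen, Sheffet and Vadhan observed that $B$'s behavior is very sensitive to the choice of payments. It is therefore natural to ask how restrictive steepness is. We show that it is already forced by asking for privacy in a single round.

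**Theorem 4.1.** *For a smooth strictly proper rule $f$, the following are equivalent.*

*(i) For every prior, every one-round deterministic game, every BNE and every $\eta\ge0$, the signal is $2\eta$-DP for each pair of types with stake at most $\eta$.*

*(ii) The rule $f$ is steep.*

*Consequently, every rule that satisfies (i) obeys the upper bounds of Section 3 for all $T$.*

*Proof.* Theorem 3.3 with $T=1$ shows that (ii) implies (i). Now assume (i) and fix $\theta\ne\theta'$. For interior $q$, write
$$G(q)=f_\theta(q)-f_{\theta'}(q),\qquad x(q)=\ln\frac{q(\theta)}{q(\theta')}.$$

Take interior beliefs $q^1,q^2$ and the prior $\mu_0=(1-\gamma)q^1+\gamma q^2$, where $\gamma\in(0,1)$. Offer the signals $s\in\{1,2\}$, with rewards
$$u(\tau,s)=f_\tau(q^s)-\tfrac12\big(f_\tau(q^1)+f_\tau(q^2)\big).$$
If $A$ answers $s$ with $q^s$, every type is indifferent. Let type $\tau$ send signal $2$ with probability $\gamma q^2(\tau)/\mu_0(\tau)$. The posteriors are then $q^1$ and $q^2$, so this is a BNE. The stake of the pair is $|G(q^1)-G(q^2)|/2$, and the privacy loss of signal $2$ is $x(q^2)-x(\mu_0)$. Letting $\gamma\to0$ in (i) gives
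$$|x(q^1)-x(q^2)|\le|G(q^1)-G(q^2)|.\tag{11}$$

A level set $\Lambda$ of $x(\cdot)$ is convex, so $G(\Lambda)$ is an interval. Suppose this interval contains a nonempty open interval $O$. By (11), the nonempty open set $G^{-1}(O)$ lies inside $\Lambda$. But $\Lambda$ has empty interior in the simplex. Hence $G$ is constant on each level set, and $G(q)=\zeta(x(q))$ for some function $\zeta$.

Now move mass from $\theta'$ to $\theta$, keeping the other coordinates fixed. On the resulting open segment, $x(\cdot)$ is a diffeomorphism onto $\mathbb R$, so $\zeta$ is $C^1$. Adding the properness inequalities for two beliefs $q$ and $q'$ gives $\langle f(q)-f(q'),q-q'\rangle\ge0$. On the segment, this says that $\zeta$ is nondecreasing. Then (11) gives $\zeta'\ge1$. ∎

Bounded rules, such as the quadratic and spherical rules, are not steep at any scale. With three or more types, the functions $\zeta$ satisfy $\zeta_{12}(x)+\zeta_{23}(y)=\zeta_{13}(x+y)$, which forces them to have a common constant slope. In that case the payment differences of a steep rule are those of a multiple of the logarithmic rule, up to additive constants.

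## 5 The Dynamic Coupon Game with Private Valuations

Lemma 3.4 relies on $B$ being indifferent among her signals. When her valuations are private, as in [CSV14, Section 4.2], she may have a strict best response and only *appear* to randomize. We show that logarithmic growth does not depend on indifference. In this section the rule is logarithmic.

**The full game.** Stages 1–3 are repeated for $t=1,\dots,T$.

0. The type $\tau$ of $B$ is drawn from $\mu_0$.
1. $B$ privately sees a fresh state $\xi_t$, whose law depends only on $h_{t-1}$. She chooses $s_t$ from a menu that depends on $(h_{t-1},\xi_t)$.
2. A public outcome $y_t$ is drawn from a law that depends on $(h_{t-1},\xi_t,s_t)$. The history becomes $h_t=(h_{t-1},y_t)$, and $B$ receives $u_t(\tau,h_t,\xi_t,s_t)$.
3. $A$ reports $q_t$ and is paid $\ln q_t(\tau)$ by $B$.

We say that *signals are observed* if $y_t=(s_t,z_t)$, where the law of $z_t$ depends only on $(h_{t-1},s_t)$.

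**Theorem 5.1.** *Let $\theta,\theta'$ have stake at most $\eta$.*

*(a) In every BNE, $\mathrm{KL}(P_n\|Q_n)\le2\eta N_n$.*

*(b) If signals are observed and $2\le\alpha\le1/(31\sqrt\eta)$, then in every BNE, $D_\alpha(P_n\|Q_n)\le480\,\alpha\eta N_n$.*

*(c) For every $T$, all weights and every $\eta\in(0,1)$, some game with observed signals and stake $\eta$ has a BNE with $D_\alpha(P_T\|Q_T)\ge\alpha\eta N_T/6$ for all $1<\alpha\le1/\eta$.*

We have not optimized the constants. Part (b) uses the following lemma. The proofs of the lemma and of part (c) appear in Appendix A.

**Lemma 5.2.** *Let $P$ and $Q$ be distributions with the same finite support, and let $Z=\ln(P/Q)$. Suppose that $\mathbb E_P\,\phi(Z)\le\mathbb E_Q\,\phi(Z+2\eta)$ for every nondecreasing $\phi$. If $r\ge1$ and $4\eta r^2\le1$, then*
$$\mathbb E_P\,e^{rZ}\le1+60r^2\,\mathrm{KL}(P\|Q).$$

*Proof of Theorem 5.1(a).* Replace the strategy of each type by the conditional law of $s_t$ given $(h_{t-1},\xi_t)$. By induction on $t$, this preserves the joint law of $(h_t,\xi_t,s_t)$. It therefore preserves all payoffs, the equilibrium property and the laws $P_n,Q_n$. So we may assume that $B$ ignores her private past.

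Define $U_\tau$, $R_\tau$, $m_t$ and $M_t$ as in Section 3.2. Then (4) holds with $\zeta(x)=x$. Put $b_t=m_t-x_t$ and $g_t=M_t-x_t$, so that
$$L_tg_t=(L_t-1)b_t-d_t.$$

Fix an on-path history $h_{t-1}$, and let $\mathbb E_P$ and $\mathbb E_Q$ denote expectations over round $t$ under the strategies of $\theta$ and $\theta'$. Type $\theta'$ can imitate $\theta$ for one round and then resume her own strategy. By Lemma 2.4 she stays on her own path, so $U_{\theta'}(h_{t-1})\ge\mathbb E_PR_{\theta'}$. Also $U_\theta(h_{t-1})=\mathbb E_PR_\theta$. Together with the symmetric argument, this gives
$$\mathbb E_PM_t\le m_{t-1}\le\mathbb E_QM_t.$$
Let $Z_t=x_t-x_{t-1}$, and let $k_t=\mathbb E_PZ_t\ge0$ be the conditional KL divergence of round $t$. Since $\mathbb E_QZ_t\le0$,
$$k_t+\mathbb E_P\,g_t\le b_{t-1}\le\mathbb E_Q\,g_t.\tag{12}$$
Backward induction from $b_T=0$ now gives $|g_t|\le\eta$ and $|b_t|\le\eta$ for all $t$. Hence
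$$b_t-g_t=(b_t+d_t)/L_t\le2\eta/L_t.\tag{13}$$
Summing (12) and taking expectations under $\theta$,
$$\mathrm{KL}(P_n\|Q_n)=\sum_{t\le n}\mathbb E\,k_t\le b_0-\mathbb E\,g_n+\sum_{t<n}\mathbb E[b_t-g_t]\le2\eta N_n.\qquad∎$$

*Proof of Theorem 5.1(b).* Fix $h_{t-1}$. Now $Z_t$ is a function of the signal alone, namely its log-likelihood ratio. Fix a state $\xi$, and let $s$ and $s'$ be signals that $\theta$ and $\theta'$, respectively, send in that state with positive probability. Each type weakly prefers her own signal, so
$$\mathbb E[M_t\mid\xi,s]\le\mathbb E[M_t\mid\xi,s'].$$
Since $|g_t|\le\eta$, we get $Z_t(s)\le Z_t(s')+2\eta$. The state has the same law under both types, so the two laws of $s_t$ satisfy the hypothesis of Lemma 5.2.

Put $r=2(\alpha-1)$ and $\kappa=60r^2$. Then $4\kappa\eta\le1$, so the lemma applies. Let $C_t=k_1+\dots+k_t$, which is determined by $h_{t-1}$. By the lemma, $\exp(r(x_t-x_0)-\kappa C_t)$ is a supermartingale under $\theta$. Cauchy–Schwarz then gives
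$$\mathbb E\,e^{(\alpha-1)(x_n-x_0)}\le\big(\mathbb E\,e^{\kappa C_n}\big)^{1/2}.$$

Let $V(y)=1+2\kappa(y+\eta)$, which takes values in $[1,2]$ for $|y|\le\eta$. By (12) and (13),
$$\mathbb E_PV(g_t)\le V(b_{t-1})-2\kappa k_t\le e^{-\kappa k_t}V(b_{t-1}),\qquad V(b_t)\le e^{4\kappa\eta/L_t}V(g_t).$$
Chaining these inequalities, with $V(b_0)\le e^{4\kappa\eta}$ and $V(g_n)\ge1$, gives $\mathbb E\,e^{\kappa C_n}\le e^{4\kappa\eta N_n}$. Therefore
$$D_\alpha(P_n\|Q_n)\le\frac{2\kappa\eta N_n}{\alpha-1}=480(\alpha-1)\eta N_n.\qquad∎$$

## 6 Conclusions and Future Directions

Under a steep payment, a classical agent is differentially private without being asked to be. In the worst case, each round adds to her privacy loss in inverse proportion to her remaining horizon. The structure of the game also determines which form of privacy she provides. Deterministic environments give pure DP. Public randomness gives truncated concentrated DP at rate $\eta^2$, and private valuations give it at rate $\eta$.

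These guarantees concern the environment that $B$ actually faces, and they rely on her paying for information from the moment she gives it away. Suppose instead that the environment could record her first signal in secret, pay her a matching coupon in every round, and publish the signal only at time $T$. With equal weights, the game would collapse to a single round with stake $\eta T$. It would be interesting to find the composition law when disclosure has a bounded delay.

Two other questions remain open. The first concerns agents with correlated types, whose actions expose one another. The second concerns three or more types. Condition (i) of Theorem 4.1 bounds the privacy loss of each pair by its own stake. If it is weakened to a bound in terms of the largest stake among all pairs, does privacy in one round still imply logarithmic composition?

## A Missing Proofs – The Game with Private Valuations

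### A.1 Proof of Lemma 5.2

Let $k=\mathrm{KL}(P\|Q)=\mathbb E_PZ$. Since $\mathbb E_Pe^{-Z}=1$, we also have $k=\mathbb E_P[e^{-Z}-1+Z]$. The function $e^{-y}-1+y$ is at least $\min(y,1)^2/e$, because its ratio to $y^2$ is decreasing and the function itself increases for $y\ge1$. As $r\ge1$, this gives
$$\mathbb E_P\min(rZ,1)^2\le er^2k,\qquad P(rZ>1/2)\le4er^2k.\tag{14}$$

Let $\phi(y)=(e^{ry}-e)_+$ and $c=e^{1/(2r)}$, so that $c\ge e^{2\eta r}$. If $ce^{ry}>e$, then $ry>1/2$. Hence
$$\phi(y+2\eta)\le(ce^{ry}-e)_+\le c\,\phi(y)+e(c-1)\mathbf 1[ry>1/2].$$
The function $\phi$ vanishes for $y\le1/r$, so
$$\mathbb E_Q\phi(Z)=\mathbb E_P\big[e^{-Z}\phi(Z)\big]\le c^{-2}\,\mathbb E_P\phi(Z).$$
The hypothesis therefore yields
$$\mathbb E_P\phi(Z)\le c^{-1}\mathbb E_P\phi(Z)+e(c-1)\,Q(rZ>1/2).$$
Rearranging, and using $Q\le P$ on the event $Z>0$ together with (14),
$$\mathbb E_P\phi(Z)\le ec\,P(rZ>1/2)\le4e^{5/2}r^2k.$$
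Finally, $e^{ry}\le1+ry+\min(ry,1)^2+\phi(y)$ for all $y$. Thus
$$\mathbb E_Pe^{rZ}\le1+(1+e+4e^{5/2})\,r^2k\le1+60r^2k.\qquad∎$$

### A.2 Proof of Theorem 5.1(c)

Take the types $\theta=0$ and $\theta'=1$ with the uniform prior. For round $t$, put
$$\gamma_t=\frac\eta{L_t},\qquad\nu_t=\Big\lfloor\frac2{e^{\gamma_t}-1}\Big\rfloor\ge\frac1{2\gamma_t},\qquad p_t=\frac{e^{\gamma_t}}{1+e^{\gamma_t}}.$$
We drop the index $t$ for the moment. Let $X\sim\mathrm{Bin}(\nu,p)$ and $X'\sim\mathrm{Bin}(\nu,1-p)$. Their log-likelihood ratio at $j$ is $\gamma(2j-\nu)$, so $X$ stochastically dominates $X'$.

We claim that $X'+1$ dominates $X$. The ratio $\Pr[X=j]/\Pr[X'+1=j]$ is infinite at $j=0$ and zero at $j=\nu+1$. For $1\le j\le\nu$ it equals $\frac{\nu-j+1}je^{\gamma(2j-\nu-1)}$. Passing from $j$ to $j+1$, for $1\le j<\nu$, multiplies it by
$$\frac{e^{2\gamma}}{(1+\frac1j)(1+\frac1{\nu-j})}\le\frac{e^{2\gamma}}{(1+2/\nu)^2}\le1.$$
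The ratio is thus nonincreasing, which proves the claim. Under the quantile coupling, $X-X'\in\{0,1\}$.

We now define the game. The state $\xi_t$ has the law of $X'$, and the menu is $\{\xi_t,\xi_t+1\}\cap\{0,\dots,\nu_t\}$. Let $\mu_t$ be the belief with log-odds $x_t=\sum_{r\le t}\gamma_r(2s_r-\nu_r)$. The rewards are
$$u_t(1)=\ln\mu_t(1),\qquad u_t(0)=u_t(1)+\eta\big(2(s_t-\xi_t)-1\big),$$
so the stake is $\eta$.

Suppose that $A$ reports $\mu_t$. Then type $1$ always has utility $0$. Since $W_t\gamma_t=w_t\eta$, type $0$ has utility
$$\sum_tw_t(d_t-x_t)=\eta\sum_tw_t(\nu_t-1-2\xi_t),$$
which does not depend on her signals. Let type $1$ send $\xi_t$, and let type $0$ send a sample of $X$ conditioned on $X'=\xi_t$. These strategies generate the beliefs $\mu_t$, so we have a BNE.

Given the type, the rounds are independent, and $s_t$ is a sufficient statistic for $\nu_t$ runs of $\mathrm{RR}(\gamma_t)$. Since $\alpha\gamma_t\le1$ and $\tanh1>3/4$, (2) gives
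$$D_\alpha(P_T\|Q_T)\ge\sum_t\nu_t\cdot\frac38\,\alpha\gamma_t^2\ge\frac3{16}\,\alpha\sum_t\gamma_t\ge\frac{\alpha\eta N_T}6.\qquad∎$$
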